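# Frequentist Error Control with Bayesian Latent Knockoffs: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-X knockoffs control the false discovery rate (FDR) for any response distribution, provided that they are generated without looking at the response. Bayesian knockoff filters drop this proviso and update the knockoffs as latent variables. We determine when a frequentist guarantee survives. We consider a known covariate distribution and models in which a fair coin assigns each included effect to a covariate or to its knockoff. If the knockoffs are mutually independent given the covariates, the posterior yields finite-sample bounds on false discoveries for every working model and every true response distribution. For any other knockoff distribution, applied independently to each observation, some working model and response make the posterior asymptotically certain of a null covariate. Posterior odds are always e-values exactly when a further positivity condition holds. The usual Gaussian knockoffs violate the independence condition whenever the covariates are correlated, and we give a correctly specified linear model in which the FDR of the latent filter tends to one. For Gaussian and Ising covariates, with replacement values drawn row by row from densities, validity limits some covariate to being replaced in an expected fraction $1/\chi_f$ of the rows, where $\chi_f$ is the fractional chromatic number of the covariate graph. A coloring construction attains this limit asymptotically.

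## 1 Introduction

Variable selection aims to find the covariates that carry information about a response once the others are known. Its reliability is commonly measured by the FDR, the expected proportion of irrelevant covariates among those reported (Benjamini and Hochberg, 1995). Bayesian procedures usually control the posterior mean of this proportion instead (Newton et al., 2004). That guarantee depends on the prior and on the likelihood.

The knockoff filter (Barber and Candès, 2015; Candès et al., 2018) compares each covariate with a synthetic copy. In its model-X form, it controls the FDR without assumptions on the response. Its output, however, depends on one random draw of the copies. Ren and Barber (2024) and Ramdas (2026) pool evidence across draws, and Spector and Fithian (2022) derive feature statistics from a Bayesian model. In these methods the copies are still drawn without the response. Freestone et al. (2026) study response-guided knockoffs in the different setting of fixed-design linear models.

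Gu and Yin (2021) and Focardi-Olmi et al. (2024) place the knockoffs inside the Bayesian model and integrate over them. This removes the random draw, but under the posterior the knockoffs depend on the response, and the classical argument no longer applies. The finite-sample guarantees in these papers concern the Bayesian FDR. Focardi-Olmi et al. also state a frequentist bound $qe^{\eta_n}+o(1)$, following Barber et al. (2020), but their $\eta_n$ is at least of order $p\log p$ and does not vanish. To our knowledge, it has remained open whether latent knockoffs can retain a guarantee that holds for every response distribution.

In this work, we answer this question for the class of models used by Focardi-Olmi et al., in which at most one member of each covariate–knockoff pair enters the likelihood. We allow an arbitrary positive likelihood and an arbitrary known covariate distribution. The main result is a dichotomy (Proposition 1). If the knockoffs are independent given the covariates, the posterior signs of the null covariates satisfy the exponential inequality of fair coin flips. This gives error control in finite samples after a correction to the selection rule (Propositions 2 and 3). If they are not, the FDR can tend to one. The general counterexample uses a misspecified working model. For hub graphs, the failure also occurs with a correct linear model and the prior of Focardi-Olmi et al. (Proposition 7).

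We then study the cost of validity. For pairwise graphical models and row-wise knockoffs with densities, independence forbids replacing two neighboring covariates in the same row (Proposition 4). The blocking and data splitting of Huang and Janson (2020), introduced for another purpose, are therefore essentially forced. They give valid latent knockoffs, also for Gaussian covariates with a known graph and an unknown precision matrix (Propositions 5 and 6).

Section 2 sets up the model and gives the general results. Section 3 applies them to the Gaussian latent filter, and Section 4 discusses their limits. Three proofs are deferred to the Supplementary Material.

## 2 Methods

We observe $D=(\mathbf X,\mathbf Y)$, consisting of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ has $p$ coordinates. All spaces are standard Borel. We write $\mathbf X_j$ for the $j$th column and $[p]=\{1,\dots,p\}$. The null set is $\mathcal H_0=\{j:\mathbf Y\perp \mathbf X_j\mid \mathbf X_{-j}\}$, and the FDR of a selected set $S$ is $\mathbb E[|S\cap\mathcal H_0|/(|S|\vee1)]$. The symbols $\mathbb P$ and $\mathbb E$ refer to the true distribution, and $\Pi$ to the prior and posterior.

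### 2.1 A review of the knockoff filter

A *knockoff law* is a conditional distribution of $\widetilde{\mathbf X}$ given $\mathbf X$ such that the distribution of $(\mathbf X,\widetilde{\mathbf X})$ is unchanged when any $\mathbf X_j$ is swapped with $\widetilde{\mathbf X}_j$. It is *row-wise* if each row is generated independently from the corresponding row of $\mathbf X$, by a knockoff law for one observation.

Under $\mathbb P$ we always take $\widetilde{\mathbf X}\perp\mathbf Y\mid\mathbf X$. For a null $j$, the distribution of $\mathbf Y$ given $(\mathbf X,\widetilde{\mathbf X})$ then depends only on $\mathbf X_{-j}$. Composing single swaps gives the basic identity of Candès et al. (2018):

$$
\big((\mathbf X,\widetilde{\mathbf X})_{\mathrm{swap}(U)},\mathbf Y\big)\overset d=\big(\mathbf X,\widetilde{\mathbf X},\mathbf Y\big)\qquad\text{for all }U\subseteq\mathcal H_0. \tag{1}
$$

Let $\mathbf X^T$ be $\mathbf X$ with the columns in $T$ replaced by their knockoffs. Using one fixed version of the knockoff law, define the Markov kernels

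$$
K_Tg(x)=\mathbb E[g(\mathbf X^T)\mid\mathbf X=x],\qquad K_j=K_{\{j\}}.
$$

When applied to a function of $(x,y)$, they act on $x$ only. We use the same notation for a single row.

### 2.2 Bayesian models with latent knockoffs

A *working model* consists of a prior on a parameter $\theta$ and strictly positive densities $f_\theta(y\mid x)$ for the response vector. Each $\theta$ has a support $\gamma(\theta)\subseteq[p]$, and $f_\theta$ depends on $x$ only through these columns. The working model need not be correct.

Given $\mathbf X$, the latent knockoff model draws independently $\theta$ from its prior, $\widetilde{\mathbf X}$ from the knockoff law, and $T$ uniformly among the subsets of $[p]$. It then draws $\mathbf Y$ from $f_\theta(\cdot\mid\mathbf X^T)$. Integrating out the knockoffs gives

$$
\Pi(d\theta,T\mid D)\ \propto\ (K_Tf_\theta)(\mathbf Y\mid\mathbf X)\,\Pi(d\theta). \tag{2}
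$$

We assume that the normalizing constant is almost surely finite. Define

$$
\zeta_j=\begin{cases}+1,& j\in\gamma(\theta)\setminus T,\\ -1,& j\in\gamma(\theta)\cap T,\\ 0,& j\notin\gamma(\theta),\end{cases}
\qquad\qquad \pi_j^\pm=\Pi(\zeta_j=\pm1\mid D).
$$

With a linear likelihood and a spike-and-slab prior, this is the model of Focardi-Olmi et al. (2024) for a known covariate distribution. There $\zeta_j$ is the sign of $W_j=|\beta_j|-|\widetilde\beta_j|$, and the selected set is the largest $S$ with

$$
\sum_{j\in S}(1-\pi_j^++\pi_j^-)\le q|S|. \tag{3}
$$

#### 2.2.1 Factorized and positive knockoffs

We call a knockoff law

- *factorized* if $\widetilde{\mathbf X}_1,\dots,\widetilde{\mathbf X}_p$ are mutually independent given $\mathbf X$;
- *positive* if $\mathbb E[g(\mathbf X_j)g(\widetilde{\mathbf X}_j)\mid\mathbf X_{-j}]\ge0$ almost surely, for every $j$ and every bounded $g$.

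A row-wise law inherits each property from its rows. For positivity, this holds because tensor products of positive semidefinite operators are positive semidefinite. Factorization differs from the property used by Dreassi et al. (2024), where independence holds given an auxiliary variable rather than given $\mathbf X$.

#### 2.2.2 Knockoffs from the covariate graph

Suppose that $X$ has density

$$
P(x)\propto\exp\Big\{\sum_j\phi_j(x_j)+\sum_{\{j,k\}\in\mathcal G}J_{jk}x_jx_k\Big\},\qquad J_{jk}\ne0, \tag{4}
$$

with respect to a product of $\sigma$-finite measures $\nu_j$ on $\mathbb R$, none of them a point mass. This includes Gaussian and Ising models with graph $\mathcal G$.

Assign to each row $i$, in advance, an independent set $C_i$ of $\mathcal G$. For $j\in C_i$, draw $\widetilde X_{ij}$ independently from the distribution of $X_{ij}$ given $X_{i,-j}$. For $j\notin C_i$, put $\widetilde X_{ij}=X_{ij}$. We call these *chromatic knockoffs*. The idea of conditioning on a separating set that changes across rows is due to Huang and Janson (2020); see also Bates et al. (2021).

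Given the entries outside $C_i$, the entries in $C_i$ are independent and their knockoffs are independent copies of them. Hence this is a knockoff law, and it is factorized and positive.

### 2.3 Controlling the false discovery rate

Our main result shows that factorization separates two very different behaviors.

**Proposition 1.**

*(i) Let the knockoff law be factorized. For every working model, every response distribution and all fixed $\lambda_j\in[0,1]$,*

$$
\mathbb E\,\mathbb E_\Pi\Big[\prod_{j\in\mathcal H_0}(1+\lambda_j\zeta_j)\,\Big|\,D\Big]\le1. \tag{5}
$$

*In particular, every null $j$ satisfies $\mathbb E\pi_j^+\le\mathbb E\pi_j^-$, and hence $\mathbb E\pi_j^+\le1/2$.*

*(ii) Let the knockoffs be row-wise, with a common row law that is not factorized. Then there are a finite-valued response, a working model and a null covariate $j$, none depending on $n$, such that almost surely*

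$$
\pi_j^+\to1,\qquad\limsup_{n\to\infty}\,(\pi_k^+-\pi_k^-)\le0\quad\text{for all }k\ne j.
$$

*For every $q\in(0,1/2)$, the FDR of rule (3) then tends to one.*

*Proof of (i).* Let $T$ and $U$ be disjoint and let $g$ be bounded. Factorization gives $\mathbb E[g(\mathbf X^T)\mid\mathbf X,\widetilde{\mathbf X}_U]=K_Tg(\mathbf X)$. Swapping the columns in $U$ turns this into

$$
\mathbb E[g(\mathbf X^{T\cup U})\mid\mathbf X,\widetilde{\mathbf X}_U]=K_Tg(\mathbf X^U).
$$

Taking the expectation given $\mathbf X$, we obtain

$$
K_{T\cup U}=K_UK_T. \tag{6}
$$

Using a countable determining class of functions $g$, this is an equality of probability measures for almost every $x$. It can therefore be applied to functions that also depend on $\mathbf Y$.

Since $1+\lambda_j\zeta_j=(1-\lambda_j)+\lambda_j(1+\zeta_j)$, the product in (5) is a convex combination of the products $\prod_{j\in B}(1+\zeta_j)$ with $B\subseteq\mathcal H_0$. Fix such a $B$. Under (2), given $\theta$ and $T\cap\gamma(\theta)$, the rest of $T$ is uniform. Therefore

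$$
\mathbb E_\Pi\Big[\prod_{j\in B}(1+\zeta_j)\,\Big|\,D\Big]=2^{|B|}\,\Pi(T\cap B=\emptyset\mid D).
$$

Put $F=\int f_\theta\,\Pi(d\theta)$ and $H=\sum_{T\subseteq[p]\setminus B}K_TF$. By (2), (6) and Jensen's inequality for $t\mapsto1/t$,

$$
\Pi(T\cap B=\emptyset\mid D)=\frac{H(\mathbf X,\mathbf Y)}{\sum_{U\subseteq B}K_UH(\mathbf X,\mathbf Y)}
\le\mathbb E\left[\frac{H(\mathbf X,\mathbf Y)}{\sum_{U\subseteq B}H(\mathbf X^U,\mathbf Y)}\,\middle|\,D\right].
$$

The last denominator is invariant under swaps within $B$. By (1), its $2^{|B|}$ terms, each divided by the sum, have the same expectation. This expectation is thus $2^{-|B|}$, which proves (5). The case $B=\{j\}$ gives the final assertion.

*Proof of (ii).* We work with one row. Since the law is not factorized, there is a $j$ such that $\widetilde X_j$ and $\widetilde X_{-j}$ are dependent given $X$. Write $(a,b)=(X_j,X_{-j})$ and $(a',b')=(\widetilde X_j,\widetilde X_{-j})$, and let

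$$
K^+g=\mathbb E[g(a,b')\mid a,b],\qquad K^-g=\mathbb E[g(a',b')\mid a,b].
$$

*Step 1.* We show that there are a function $g$ with $|g|\le1$ and an event $\mathcal A\in\sigma(b)$ such that

$$
\mathbb E[\mathbf 1_{\mathcal A}(K^+g)^2]<\mathbb E[\mathbf 1_{\mathcal A}(K^-g)^2]. \tag{7}
$$

Suppose not. Then, for almost every $b$, the inequality $\mathbb E[(K^-g)^2\mid b]\le\mathbb E[(K^+g)^2\mid b]$ holds for all rational simple functions over a countable generating algebra. For almost every $b$, the conditional law of $(a,a',b')$ is also symmetric in $a$ and $a'$.

Fix such a $b$ and work under this conditional law. Both $K^+$ and $K^-$ are contractions on the $L^2$ space of $(a,b')$, so the inequality extends to that whole space. For bounded $\psi$ and $\varphi$, take

$$
g(a,b')=\psi(a)\{\varphi(b')-m(a)\},\qquad m(a)=\mathbb E[\varphi(b')\mid a].
$$

Then $K^+g=0$, and so $K^-g=0$. Since $\psi$ is arbitrary, $\mathbb E[\varphi(b')\mid a,a']=m(a')$. By symmetry, this conditional expectation also equals $m(a)$. Thus $a'\perp b'\mid(a,b)$, contrary to the choice of $j$.

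*Step 2.* Let $L=\{k\ne j:\mathbb P(\widetilde X_k\ne X_k)>0\}$. For $k\in L$, choose a function $g_k$ of $x_k$ with values $\pm1$ such that

$$
d_k=\mathbb P\{g_k(X_k)\ne g_k(\widetilde X_k)\}>0.
$$

Put $g_j=g$. The response takes the value $0$ and the values $(k,\pm)$ for $k\in L\cup\{j\}$. Let $N$ be their number.

The working model has one parameter value, support $[p]$ and independent rows, with

$$
f(0\mid x)=1/N,\qquad f((k,\pm)\mid x)=\{1\pm\epsilon g_k(x)\}/N.
$$

The true response probabilities are

$$
\mathbb P\{Y=(j,\pm)\mid X\}=\frac{\mathbf 1_{\mathcal A}}{2p},\qquad
\mathbb P\{Y=(k,\pm)\mid X\}=\frac{\mathbf 1\{g_k(X_k)=\mp1\}}p\quad(k\in L),
$$

with the remaining mass at $0$. They do not involve $X_j$, so $j$ is null.

*Step 3.* Let $\ell(T)=\mathbb E\log\{N\,K_Tf(Y\mid X)\}$. Expanding the logarithm gives

$$
p\,\ell(T)=\epsilon\sum_{k\in L}\big(2d_k\mathbf 1\{k\in T\}-1\big)-\frac{\epsilon^2}2\Big\{\mathbb E[\mathbf 1_{\mathcal A}(K_Tg)^2]+\sum_{k\in L}\mathbb E[(K_Tg_k)^2]\Big\}+O(\epsilon^3).
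$$

For small fixed $\epsilon>0$, the first term forces every maximizer to contain $L$. For such $T$, the last sum does not depend on $T$. Moreover, $K_Tg$ equals $K^+g$ if $j\notin T$ and $K^-g$ if $j\in T$. By (7), no maximizer contains $j$.

By the strong law of large numbers, the posterior of $T$ concentrates on the maximizers. Hence $\pi_j^+\to1$, and $\pi_k^-\to1$ for $k\in L$. Every remaining covariate equals its knockoff and has $\pi_k^+=\pi_k^-$. Thus the summand in (3) tends to zero for $j$ and has lower limit at least one for every other index. For $q<1/2$, the selected set is eventually $\{j\}$. ∎

Inequality (5) shows how to correct the estimate of false discoveries used in (3). Fix $\lambda,\delta\in(0,1)$, and put

$$
c=\frac{-\log(1-\lambda)}{\log(1+\lambda)},\qquad u_j=1-\pi_j^++c\,\pi_j^-,
$$

$$
\widehat V(S)=\sum_{j\in S}u_j+\sum_{j\notin S}(u_j-1)_++\frac{\log(1/\delta)}{\log(1+\lambda)}.
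$$

The first sum is the left side of (3), apart from the factor $c$, which tends to one as $\lambda\to0$. The second sum counts the advantage of knockoffs among the covariates that were not selected.

**Proposition 2.** *Let the knockoff law be factorized. For every working model and every response distribution,*

$$
\mathbb P\big\{|S\cap\mathcal H_0|\le\widehat V(S)\text{ for all }S\subseteq[p]\big\}\ge1-\delta.
$$

*Any selected set that is empty or satisfies $\widehat V(S)\le q|S|$ has FDR at most $q\{1+\delta/\log(1/\delta)\}$.*

*Proof.* Let $\xi=\log(1+\lambda)\sum_{j\in\mathcal H_0}(1-u_j)$ and $t=\log(1/\delta)$. The variable $\xi$ is the posterior mean of $\sum_{j\in\mathcal H_0}\log(1+\lambda\zeta_j)$. Hence $\mathbb Ee^\xi\le1$, by Jensen's inequality and (5). Since $u_j\ge0$, every $S$ satisfies

$$
|S\cap\mathcal H_0|=\sum_{j\in S\cap\mathcal H_0}u_j+\sum_{j\in\mathcal H_0\setminus S}(u_j-1)+\frac{\xi}{\log(1+\lambda)}
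\le\widehat V(S)+\frac{\xi-t}{\log(1+\lambda)}.
$$

Markov's inequality gives the first claim. As $\widehat V(S)\ge t/\log(1+\lambda)$, we also have $|S\cap\mathcal H_0|/\widehat V(S)\le1+(\xi-t)_+/t$. The second claim follows from $\mathbb E(\xi-t)_+\le\mathbb Ee^{\xi-t}\le\delta$. ∎

Katsevich and Ramdas (2020) obtain simultaneous bounds from exponential inequalities for classical knockoffs. The new point here is that such an inequality holds after the knockoffs have been updated with the response.

The constant term in $\widehat V$ prevents very small selections. These are possible with the posterior odds $O_j=\pi_j^+/\pi_j^-$, which we set to zero if the prior never includes $j$. The e-BH rule selects the $r$ largest odds, where $r$ is the largest integer for which the $r$th largest is at least $p/(qr)$. Wang and Ramdas (2022) prove that this rule has FDR at most $q|\mathcal H_0|/p$, under any dependence, if the null statistics are *e-values*, that is, nonnegative with mean at most one.

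**Proposition 3.** *If the knockoff law is factorized and positive, then*

$$
\mathbb E[O_j\mid\mathbf X_{-j},\mathbf Y]\le1\qquad(j\in\mathcal H_0)
$$

*for every working model and every response distribution. Hence e-BH applied to the posterior odds has FDR at most $q$.*

*Conversely, let the knockoffs be row-wise, with a common row law that lacks either property. Then $\mathbb EO_j\to\infty$ for some working model, response distribution and null $j$.*

*Proof.* See the Supplementary Material. ∎

### 2.4 The role of the covariate graph

Factorization is a strong constraint when the covariates are dependent. Let $\mathrm{STAB}(\mathcal G)$ be the convex hull of the indicator vectors of the independent sets of $\mathcal G$. The fractional chromatic number $\chi_f$ is the smallest $t$ such that $(1/t,\dots,1/t)\in\mathrm{STAB}(\mathcal G)$.

We call a row law *regular* if, given $X$, the distribution of each $\widetilde X_j$ restricted to $\{\widetilde X_j\ne X_j\}$ has a density with respect to $\nu_j$. This is automatic for discrete covariates. The covariates that can be replaced in row $i$, and their average frequencies, are

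$$
R_i=\{j:\mathbb P(\widetilde X_{ij}\ne X_{ij}\mid X_i)>0\},\qquad w_j=\frac1n\sum_{i=1}^n\mathbb P(j\in R_i).
$$

Let $\iota_j(X)$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathbb P_{Y\mid X}\,\|\,\mathbb P_{Y\mid X_{-j}})$. Its mean $I_j$ is the mutual information between $X_j$ and $Y$ given $X_{-j}$, which we assume finite. Put

$$
\kappa_j=\sum_{i=1}^n\mathbb E[\iota_j(X_i)\mathbf 1\{j\in R_i\}].
$$

**Proposition 4.** *Let $X$ follow (4). Let the knockoffs be row-wise, with regular and factorized row laws that may differ across rows.*

*(i) Almost surely, each $R_i$ is an independent set of $\mathcal G$. Hence $w\in\mathrm{STAB}(\mathcal G)$ and $\min_jw_j\le1/\chi_f$.*

*(ii) For every working model, $\mathbb E(\pi_j^+-\pi_j^-)\le\sqrt{2\kappa_j}$. If the row laws are also positive, then $\mathbb E\log O_j\le\kappa_j$.*

*(iii) If $X$ is Gaussian and $Y$ follows a Gaussian linear model, then $\kappa_j\le4nI_j\,w_j\log(e/w_j)$.*

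*Proof.* See the Supplementary Material. ∎

For comparison, the best unrestricted e-value for a single covariate has expected logarithm $nI_j$ (Grünwald et al., 2024). In the Gaussian linear case, Proposition 4 leaves some covariate with at most a fraction $4\log(e\chi_f)/\chi_f$ of this information. For a complete graph, $\chi_f=p$.

Chromatic knockoffs match this up to the logarithmic factor. Let $n_j=\#\{i:j\in C_i\}$. By Carathéodory's theorem, any $w\in\mathrm{STAB}(\mathcal G)$ is a mixture of at most $p+1$ independent sets. The rows can therefore be assigned so that $n_j\ge nw_j-(p+1)$ for all $j$. Write $p_0$ for true conditional densities, and let

$$
\Lambda_j=\sum_{i:\,j\in C_i}\log\frac{p_0(Y_i\mid X_i)}{p_0(Y_i\mid X_{i,-j})},\qquad\text{so that}\quad\mathbb E\Lambda_j=n_jI_j.
$$

**Proposition 5.** *Use chromatic knockoffs. Let $\mathcal B$ be a set of parameters with positive prior mass and a common support $\gamma\ni j$, such that $\mathbb E\log\{p_0(\mathbf Y\mid\mathbf X)/f_\theta(\mathbf Y\mid\mathbf X)\}\le1$ for all $\theta\in\mathcal B$. Then*

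$$
\mathbb E|\log O_j-\Lambda_j|\le3+|\gamma|\log2+\log\{1/\Pi(\mathcal B)\}.
$$

*Proof.* See the Supplementary Material. ∎

Consider a correct Gaussian linear model with fixed $p$ and the spike-and-slab prior of Section 3. A ball of radius of order $n^{-1/2}$ makes the bound $O(\log n)$. If $n_j$ is proportional to $n$, then $n_j^{-1}\log O_j\to I_j$ in probability for each active covariate. The e-BH rule thus selects it with probability tending to one, even if it is the only signal.

The graph also allows exact control when the precision matrix is unknown. Color $\mathcal G$ properly and divide the rows into one block per color. Within the block of its own color, regress column $j$ on its neighbors. Form its knockoff by keeping the fitted values and redrawing the residual uniformly among the vectors of the same length that are orthogonal to the neighbors. Do this independently over $j$, and leave all other entries unchanged. This is a case of the conditional construction of Huang and Janson (2020).

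**Proposition 6.** *Let $X\sim N(0,\Omega^{-1})$, where $\Omega$ is unknown and its graph is contained in a known graph $\mathcal G$. The knockoff law just described does not depend on $\Omega$, and it is factorized and positive. Hence the guarantees of Propositions 1(i), 2 and 3 hold for every $n$.*

*Proof.* Condition on the unchanged entries, the fitted values and the residual lengths. By the Markov property and the rotational invariance of Gaussian errors, the residuals are independent and uniform on their spheres. The knockoff residuals are independent copies of them, which gives exchangeability and factorization.

Given $\mathbf X_{-j}$ and the retained parts of column $j$, the columns $\mathbf X_j$ and $\widetilde{\mathbf X}_j$ are independent and identically distributed. This gives positivity. The three guarantees do not require the law to be row-wise. ∎

## 3 Application to the Gaussian latent knockoff filter

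Let $X\sim N(0,\Sigma)$, with $\Omega=\Sigma^{-1}=(\omega_{jk})$ known. Focardi-Olmi et al. (2024) use

$$
\widetilde{\mathbf X}=\mathbf X\{I-\Omega\,\mathrm{diag}(s)\}+\mathbf U,\qquad A=2\,\mathrm{diag}(s)-\mathrm{diag}(s)\,\Omega\,\mathrm{diag}(s), \tag{8}
$$

where the rows of $\mathbf U$ are independent $N(0,A)$ and every $s_j>0$.

This law is factorized exactly when $A$ is diagonal, that is, when the covariates are independent. Given $X_{-j}$, the correlation between $X_j$ and $\widetilde X_j$ is $1-s_j\omega_{jj}$. The law is therefore positive exactly when $s_j\omega_{jj}\le1$ for all $j$.

Proposition 1(ii) thus applies to every nondiagonal $\Sigma$. The next result shows that misspecification is not needed for the failure. The working model is linear, with $N(0,h\sigma^2)$ slabs, an inverse gamma prior on $\sigma^2$, and positive prior probability for every support. This includes their Ising prior.

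**Proposition 7.** *Fix $p$, $\Sigma$, $s$ and the hyperparameters. Suppose that one component of the graph of $\Omega$ is a star with at least four leaves. There are $\alpha_0$ and $\tau_0^2$ such that, if $\mathbf Y\mid\mathbf X\sim N(\mathbf X\alpha_0,\tau_0^2I)$ and $0<q<1/2$, rule (3) selects one null covariate and nothing else with probability tending to one.*

*Proof.* See the Supplementary Material. ∎

The hub graph in their third simulation scenario is of this type. The mechanism is simple. Once the knockoff of the hub is integrated out, its conditional mean brings every leaf into the regression. If one leaf is null, the model can cancel that contribution by giving the leaf a coefficient of its own. The posterior then reports that the null leaf has beaten its knockoff.

The knockoffs (8) can still be used if part of them is kept outside the posterior. Suppose that $\mathrm{diag}(s)\preceq\Sigma$. As in Dreassi et al. (2024), write $X=Z+e$ and $\widetilde X=Z+e'$, where $Z\sim N(0,\Sigma-\mathrm{diag}(s))$ and $e,e'\sim N(0,\mathrm{diag}(s))$ are independent. Draw $\mathbf Z$ given $\mathbf X$ without using $\mathbf Y$, and compute (2) conditionally on $\mathbf Z$.

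Given $\mathbf Z$, the knockoffs are factorized and positive, and null covariates remain null. Inequality (5) and the e-value property are preserved by averaging. Proposition 2 therefore applies to the averages of $\pi_j^\pm$ over $\mathbf Z\mid\mathbf X$, and e-BH applies to the averages of $O_j$. The resulting selection is not randomized, although it no longer comes from a single posterior.

## 4 Concluding remarks

We have shown that, in the latent model (2), frequentist validity for all working models and responses rests on independence of the knockoffs given the covariates. With this property, any positive likelihood and any prior yield finite-sample bounds on false discoveries. Without it, the posterior can become certain of a null covariate. For regular row-wise knockoffs in pairwise graphical models, the price of the property is governed by the fractional chromatic number.

The results have several limits. They concern exact posterior probabilities, so Monte Carlo error needs separate treatment. The positive results do not cover models in which a covariate and its knockoff enter together. Inequality (5) is not conditional on the magnitudes $|W_j|$, and does not justify applying the knockoff threshold to each posterior draw.

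Finally, Proposition 4 concerns exact factorization within one joint knockoff model. It does not restrict tests that resample one covariate at a time. We leave open whether knockoffs that mix rows, or approximate factorization across weak edges, can avoid its cost.

## Supplementary Material

### Proof of Proposition 3

We use the following inequality. On finite spaces it follows from the maximum diversity theorem of Leinster and Meckes (2016). We give a direct proof.

**Lemma.** *Let $(a,a')$ be exchangeable, with $\mathbb E[g(a)g(a')]\ge0$ for all bounded $g$. Let $H>0$ be finite, and suppose that $KH(a)=\mathbb E[H(a')\mid a]$ is finite. Then $\mathbb E[H(a)/KH(a)]\le1$.*

*Proof.* Put $v=\min(H/KH,M)$. Positivity applied to $v-\mathbb Ev$ gives $(\mathbb Ev)^2\le\mathbb E[v(a)v(a')]$. Also

$$
2v(a)v(a')\le v(a)^2\frac{H(a')}{H(a)}+v(a')^2\frac{H(a)}{H(a')}.
$$

By exchangeability, $(\mathbb Ev)^2\le\mathbb E[v^2KH/H]\le\mathbb Ev$. Thus $\mathbb Ev\le1$, and we let $M\to\infty$. ∎

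Suppose that the prior includes $j$ with positive probability. Define

$$
F_j=\int\mathbf 1\{j\in\gamma(\theta)\}f_\theta\,\Pi(d\theta),\qquad H_j=2^{1-p}\sum_{T\not\ni j}K_TF_j.
$$

For a factorized law, (2) and (6) give

$$
O_j=H_j/K_jH_j. \tag{9}
$$

If $j$ is null, the distribution of $(\mathbf X_j,\widetilde{\mathbf X}_j)$ given $(\mathbf X_{-j},\mathbf Y)$ is its distribution given $\mathbf X_{-j}$. By positivity and countable approximation, it almost surely satisfies the assumptions of the Lemma. This proves the first assertion.

For the converse, if the row law is not factorized, use Proposition 1(ii) and Fatou's lemma. If it is not positive, there are $j$, an event $\mathcal A\in\sigma(X_{-j})$ and a function $g$ of $x_j$, with $|g|\le1$, such that $\mathbb E[\mathbf 1_{\mathcal A}\,g\,K_jg]<0$.

Take the working model with support $\{j\}$, independent rows, $f(0\mid x)=1/3$ and $f(\pm\mid x)=\{1\pm\epsilon g(x_j)\}/3$. Let the true response be a fair sign on $\mathcal A$ and zero otherwise. Then $j$ is null, and $O_j$ is a product of $n$ independent factors, each with mean

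$$
1+\epsilon^2\,\mathbb E\left[\mathbf 1_{\mathcal A}\frac{(K_jg)^2-gK_jg}{1-\epsilon^2(K_jg)^2}\right].
$$

This exceeds one for small $\epsilon$. ∎

### Proof of Proposition 4

(i) Fix a row and an edge $\{j,k\}$. Write $(a,b,a',b')=(X_j,X_k,\widetilde X_j,\widetilde X_k)$, and suppress the other coordinates of $X$. By regularity and factorization, the joint density on $\{a\ne a',\,b\ne b'\}$ is

$$
P(a,b)\,t_j(a'\mid a,b)\,t_k(b'\mid a,b), \tag{10}
$$

where $t_j$ and $t_k$ are the densities of the replacement values.

Exchangeability gives three identities almost everywhere:

- the density (10) is invariant under both swaps;
- $P(a,b)\,t_j(a'\mid a,b)$ is symmetric in $a$ and $a'$;
- $P(a,b)\,t_k(b'\mid a,b)$ is symmetric in $b$ and $b'$.

The dominating measure is invariant under swaps. Outside a null set, these identities therefore hold at all four swapped points together. Where (10) is positive, the first two give

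$$
t_k(b'\mid a,b)=t_k(b'\mid a',b),\qquad t_k(b\mid a,b')=t_k(b\mid a',b').
$$

The third then yields

$$
\frac{P(a,b)}{P(a,b')}=\frac{t_k(b\mid a,b')}{t_k(b'\mid a,b)}=\frac{P(a',b)}{P(a',b')}.
$$

By (4), this says $J_{jk}(a-a')(b-b')=0$, a contradiction. Thus $j$ and $k$ are almost surely not both replaced. By factorization, the product of their conditional replacement probabilities vanishes, so $R_i$ is an independent set. Averaging gives $w\in\mathrm{STAB}(\mathcal G)$. This polytope is closed under decreasing coordinates toward zero, so $\min_jw_j\le1/\chi_f$.

(ii) Define $\mathbb P'$ by keeping the law of $(\mathbf X,\widetilde{\mathbf X})$ and drawing $Y_i$ from $\mathbb P_{Y\mid X_{-j}}$ when $j\in R_i$, and from $\mathbb P_{Y\mid X}$ otherwise. Then $\mathrm{KL}(\mathbb P\,\|\,\mathbb P')=\kappa_j$.

The indicator $\mathbf 1\{j\in R_i\}$ is almost surely unchanged by swapping coordinate $j$. Indeed, when $\widetilde X_{ij}\ne X_{ij}$, it equals one before the swap and, by exchangeability, after it. When it is zero, the swap does nothing. Hence (1) holds under $\mathbb P'$ for $U=\{j\}$. The proof of Proposition 1(i) gives $\mathbb E'(\pi_j^+-\pi_j^-)\le0$, and Pinsker's inequality gives the first bound.

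For the second bound, condition under $\mathbb P'$ on $\mathbf X_{-j}$, on $\mathbf Y$, on all the indicators, and on $X_{ij}$ in the rows with $j\notin R_i$. The remaining pairs $(X_{ij},\widetilde X_{ij})$ are independent, and each has its original distribution given $X_{i,-j}$ and $j\in R_i$. These distributions are exchangeable. They are also positive, as one sees by multiplying a test function by the invariant indicator.

The Lemma and (9) give $\mathbb E'O_j\le1$. The variational inequality

$$
\mathbb E\log O_j\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P')+\log\mathbb E'O_j
$$

completes the argument.

(iii) Let $Y\mid X\sim N(X^\top\alpha,\tau^2)$, let $\rho=\alpha_j^2/(\omega_{jj}\tau^2)$, and let $Q\sim N(0,1)$ be the standardized residual of $X_j$ given $X_{-j}$. Then $I_j=\tfrac12\log(1+\rho)$ and

$$
\iota_j=I_j+\frac{\rho\,(Q^2-1)}{2(1+\rho)}\le I_j(1+Q^2).
$$

For an event $\mathcal A$ of probability $v>0$, Jensen's inequality gives

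$$
\mathbb E[Q^2\mid\mathcal A]\le4\log\mathbb E[e^{Q^2/4}\mid\mathcal A]\le4\log(\sqrt2/v).
$$

Hence $\mathbb E[\iota_j\mathbf 1_{\mathcal A}]\le4I_j\,v\log(e/v)$. Sum over the rows and use the concavity of $v\log(e/v)$. ∎

### Proof of Proposition 5

Let $p'$ be the conditional density of $\mathbf Y$ under the law $\mathbb P'$ above. For chromatic knockoffs, $p'$ is also the true density of $\mathbf Y$ given all entries of $\mathbf X$ except $\{X_{ij}:j\in C_i\}$. By (9),

$$
\Delta:=\log O_j-\Lambda_j=\log\frac{H_j}{p_0}+\log\frac{p'}{K_jH_j}.
$$

Keeping only the sets $T$ disjoint from $\gamma$ gives $H_j\ge2^{-|\gamma|}\int_{\mathcal B}f_\theta\,\Pi(d\theta)$. By Jensen's inequality, the first term has mean at least $-r$, where

$$
r=1+|\gamma|\log2+\log\{1/\Pi(\mathcal B)\}.
$$

The function $K_jH_j$ is a subprobability density in $y$ that does not depend on the omitted entries. Hence $\mathbb E[K_jH_j/p']\le1$, and the second term has nonnegative mean. Finally, $\mathbb Ee^\Delta\le\mathbb E'O_j\le1$, so $\mathbb E\Delta_+\le1$. Therefore $\mathbb E|\Delta|=2\mathbb E\Delta_+-\mathbb E\Delta\le2+r$. ∎

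### Proof of Proposition 7

Let $e_l$ be the standard basis vectors and let $v_l=e_l-s_l\Omega e_l$. We call these $2p$ vectors *atoms*. Integrating out $\mathbf U$ in (8) gives a linear model with

$$
\alpha=\sum_l(\beta_le_l+\widetilde\beta_lv_l),\qquad\tau^2=\sigma^2+\widetilde\beta^\top A\widetilde\beta.
$$

A sign configuration $\zeta$ uses $e_l$ when $\zeta_l=1$ and $v_l$ when $\zeta_l=-1$. Let $V_\zeta$ be the span of its atoms. Let $k$ be the hub and $j$ a leaf, and take

$$
\alpha_0=v_k+s_k\omega_{jk}e_j,\qquad\tau_0^2>A_{kk}.
$$

Then $\alpha_{0j}=0$, so $j$ is null, while $\alpha_0$ is nonzero at each of the other leaves. Let $\zeta^*$ be the configuration with atoms $\{v_k,e_j\}$.

*Step 1: $\zeta^*$ is the only configuration with $\alpha_0\in V_\zeta$ and $\dim V_\zeta\le2$.* Express $\alpha_0$ in a basis of at most two atoms of $\zeta$. Every atom other than $v_k$ is nonzero at no more than one leaf of the star, whereas $\alpha_0$ is nonzero at three or more. The basis must therefore contain $v_k$. Looking at a leaf other than $j$ that the second atom does not touch, we see that the coefficient of $v_k$ is one.

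The second atom is then proportional to $e_j$. It is $e_j$ itself, because $v_j$ is nonzero at the hub. The same reasoning shows that no third atom lies in the span of $v_k$ and $e_j$.

*Step 2: the induced priors.* Given $\zeta$, let $b$ be the vector of included coefficients. The map $(b,\sigma^2)\mapsto(b,\tau^2)$ has Jacobian one, and $\sigma^2\le\tau^2$. The inverse gamma density, multiplied by any negative power of $\sigma$, is bounded. The density of $(b,\tau^2)$ is thus at most $C\exp\{-\|b\|^2/(2h\tau^2)\}$.

It follows that $\eta=(\alpha,\tau^2)$ has a locally bounded density on $V_\zeta\times(0,\infty)$. For $\zeta^*$, this density is continuous and positive at $\eta_0=(\alpha_0,\tau_0^2)$, since $\tau_0^2>A_{kk}$.

*Step 3: the marginal likelihoods.* Let $\widehat\eta=\eta_0+O_{\mathbb P}(n^{-1/2})$ be the unrestricted maximum likelihood estimator, and let $L_n$ be the likelihood divided by its maximum. Then

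$$
-\frac2n\log L_n(\eta)=\frac{\widehat\tau^2}{\tau^2}-1-\log\frac{\widehat\tau^2}{\tau^2}+\frac{\|\mathbf X(\alpha-\widehat\alpha)\|^2}{n\tau^2}.
$$

With probability tending to one, the right side is at least $c_1\min(\|\eta-\widehat\eta\|^2,1)$ everywhere and at most $c_2\|\eta-\widehat\eta\|^2$ near $\eta_0$, for positive constants $c_1$ and $c_2$.

Let $m_\zeta$ be the integral of $L_n$ under the prior given $\zeta$. Integrating over a ball of radius $n^{-1/2}$ around $\eta_0$ gives $1/m_{\zeta^*}=O_{\mathbb P}(n^{3/2})$. If $\alpha_0\notin V_\zeta$, then $m_\zeta$ is exponentially small. Every other $\zeta\ne\zeta^*$ has $\dim V_\zeta\ge3$ by Step 1, so $m_\zeta=O_{\mathbb P}(n^{-2})$ by Step 2.

There are finitely many configurations, and hence $\Pi(\zeta^*\mid D)\to1$ in probability. The summand in (3) tends to $0$ for $j$, to $2$ for $k$, and to $1$ for all other indices. For $q<1/2$, the rule selects exactly $\{j\}$ with probability tending to one. ∎
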